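# An Almost-Everywhere Cauchy–Lipschitz Theory for Nonsmooth Accelerated Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated methods for nonsmooth optimization are commonly modelled by second-order differential inclusions. For a general convex objective, it has not been known whether such an inclusion determines a trajectory from typical initial data, or how closely the algorithms follow it. We prove that, for every finite convex objective and almost every initial position and velocity, the solution is unique and Lipschitz stable against all approximate solutions. The stability constant obeys a tail bound that involves no smoothness parameter. As a consequence, relaxed and accelerated ADMM, the accelerated proximal gradient method and the dissipative symplectic Euler method all follow the solution with an error proportional to the stepsize. The nonsmooth flow is also differentiable and conformally symplectic almost everywhere. Uniqueness can fail on a null set, and the order one cannot be improved: on the elastic net penalty, symplectic integrators drift in energy at the fastest possible order for a fixed fraction of initial states.

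## 1 Introduction

**Accelerated methods and differential inclusions.** The heavy ball method and Nesterov's method are discretizations of $\ddot X+\gamma(t)\dot X=-\nabla\Phi(X)$, with $\gamma=r$ and $\gamma=r/t$ respectively [2, 3]. When $\nabla\Phi$ is $L$-Lipschitz, this statement has a precise meaning. The equation has one solution, and iterates with stepsize $\epsilon$ stay within $O(\epsilon)$ of it for a time $T$. The classical constant grows like $e^{T\sqrt L}$.

França, Robinson and Vidal [1] proposed the same picture for

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)+g(\boldsymbol Ax),\tag{1}$$

where both $f$ and $g$ are convex and may be nonsmooth. To relaxed versions of accelerated ADMM [4] they associated the inclusion

$$\alpha^{-1}\boldsymbol A^T\boldsymbol A\big(\ddot X+\gamma(t)\dot X\big)\in-\partial\Phi(X),\tag{2}$$

with $\alpha$ the relaxation parameter. They proved rates for its trajectories and gave it a Hamiltonian formulation. They also observed that ADMM and a symplectic integrator of (2) produce nearly the same convergence curves.

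Their passage to the limit is formal, which leaves three questions. Does (2) determine a trajectory? How far from it are the iterates? Does the symplectic structure survive, and do integrators benefit from it as they do for smooth objectives [6, 7]?

The standard tools do not apply. The uniqueness theorem quoted in [1] concerns $\dot X\in-\partial\Phi(X)$ and rests on monotonicity, which the phase-space form of (2) lacks. The usual error bounds for inclusions assume a Lipschitz or one-sided Lipschitz right-hand side [12]. Existence is known [8, 10, 11], and so is nonuniqueness in the presence of hard constraints [8, 9]. For ReLU networks, the leapfrog method is known to make an energy error of order $\epsilon$ at each kink it crosses [13].

**Flows of rough vector fields.** The gradient of a convex function has locally bounded variation (BV). By results of Bouchut [14] and Ambrosio [15], (2) therefore has a unique flow among those that do not concentrate volume. This is weaker than uniqueness of the solution from almost every point. For $W^{1,p}$ fields, the latter holds when $p$ exceeds the dimension [20] and can fail for smaller $p$ [21]. The distinction matters here, because proximal steps do collapse volume.

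Flows of $W^{1,p}$ fields with $p>1$ are Lipschitz outside sets of small measure [16]. The proof integrates a maximal function of the derivative, which is not possible when the derivative is a measure. For second-order equations there are estimates with weaker moduli of continuity [17, 18], and BV flows are differentiable in measure [19]. We know of no earlier Lipschitz estimate or first-order error bound for general convex potentials.

| | smooth $\Phi$ (classical) | finite convex $\Phi$ (this paper) |
|---|---|---|
| unique solution | every initial state | almost every initial state |
| stability constant $\Lambda$ | $\log\Lambda=O(1+T\sqrt L)$ | $\lvert\{\log\Lambda>\lambda\}\rvert=O(\lambda^{-2})$ |
| error of the algorithms | $O(\epsilon)$ | $O(\epsilon)$ almost everywhere |
| conformally symplectic flow | everywhere | almost everywhere |
| energy error of symplectic Euler | $O(\epsilon)$ for exponentially long times, if $\Phi$ is analytic | $O(\epsilon+\epsilon t)$, and this is attained |

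Table 1: Properties of (2) and of its discretizations. The right column summarizes Theorems 3, 6, 7 and 8.

**Paper contributions.** We answer the three questions for generic initial states, with no structural assumption on $\Phi$; see Table 1. The main result is Theorem 3, and its mechanism is as follows.

On a time interval of length $\tau$, stability is decided by $\tau$ times the curvature accumulated in tubes around the trajectory. We show that this quantity is small for *all tube radii at once*, except on a set of initial states of measure $O(\tau^2)$. There are only $T/\tau$ intervals, so the total exceptional measure tends to zero with $\tau$. The second power of $\tau$ is available because the system is of second order.

Three ingredients have precedents. Positions and velocities are scaled differently in [14, 18]. Estimates that control only one of two trajectories appear in [20, 21]. Maximal functions over cylinders that follow a flow are studied in [22].

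**Preliminaries and notation.** We use the following hypothesis.

**Assumption 1.** *The matrix $\boldsymbol A\in\mathbb R^{m\times n}$ has full column rank, and $\alpha\in(0,2)$. The functions $f$, $g$ and $\Phi$ are convex and $G$-Lipschitz. The damping $\gamma$ is Lipschitz on $J=[t_0,t_0+T]$, with $0\le\gamma\le\Gamma$.*

This covers constant damping, and Nesterov's damping when $t_0>0$. A linear change of the variable $x$, under which ADMM is invariant, gives $\boldsymbol A^T\boldsymbol A=\alpha\boldsymbol I$. We adopt this normalization throughout, so that (2) reads

$$\ddot X+\gamma\dot X\in-\partial\Phi(X).\tag{3}$$

A state is a pair $\zeta=(x,v)$, with norm $\|\zeta\|=\max(\|x\|,\|v\|)$. We write $\Omega_R=\{\|\zeta\|\le R\}$, and $|S|$ for the outer Lebesgue measure of a set $S$. Let $F_\delta(x)$ be the convex hull of all subgradients of $\Phi$ at points within distance $\delta$ of $x$.

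**Definition 2** (Approximate solutions and stability constant)**.** *A $\delta$-solution from $\zeta$ is a curve $Y\in C^{1,1}(J)$ such that $\|(Y,\dot Y)(t_0)-\zeta\|\le\delta$ and*

$$\ddot Y+\gamma\dot Y\in-F_\delta(Y)\quad\text{for almost every }t.\tag{4}$$

*A solution is a $0$-solution. We denote by $\Lambda(\zeta)\in[1,\infty]$ the least constant for which some solution $X$ from $\zeta$ satisfies*

$$\max_{t\in J}\big\|(Y,\dot Y)(t)-(X,\dot X)(t)\big\|\le\Lambda(\zeta)\,\delta$$

*for every $\delta>0$ and every $\delta$-solution $Y$ from $\zeta$.*

If $\Lambda(\zeta)<\infty$, then the solution from $\zeta$ is unique. In that case we write $\Psi_t(\zeta)=(X(t),\dot X(t))$.

## 2 Stability of the Nonsmooth Dynamical Systems

The results of this section are proved in Appendix A.

### 2.1 Generic Initial States

**Theorem 3.** *Under Assumption 1, for every $R>0$ there is a constant $C=C(n,G,R,T,\Gamma)$ such that*

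$$\big|\{\zeta\in\Omega_R:\ \log\Lambda(\zeta)>\lambda\}\big|\le\frac{C}{\lambda^2}\qquad\text{for all }\lambda>0.\tag{5}$$

*In particular, (3) has exactly one solution from almost every initial state.*

We note three consequences.

- The constant depends on $\Phi$ only through $G$. Thus (5) is informative even for smooth objectives, where it removes the dependence on $L$.
- Trajectories of the Moreau envelope of $\Phi$ with parameter $\delta$ are $G\delta$-solutions. They converge at the rate $O(\delta)$ from almost every state.
- The proof also applies to $\Phi=\Phi_1-\Phi_2$, with $\Phi_1,\Phi_2$ convex and Lipschitz and with $\partial\Phi_1-\partial\Phi_2$ in place of $\partial\Phi$. One applies Lemmas 9 and 13 to each term and measures curvature with $\Phi_1+\Phi_2$.

**Remark 4.** Suppose that $f$ and $g$ are only finite and convex, and that $\Phi$ is bounded below. The energy $H=\Phi(X)+\frac12\|\dot X\|^2$ is nonincreasing, so solutions from $\Omega_R$ stay in a ball during $J$. We can make $f$ and $g$ Lipschitz by changing them far from this ball and its image. Hence uniqueness and the conclusions of Theorems 6 and 7 hold almost everywhere in this generality, for stepsizes below a threshold that depends on $\zeta$.

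### 2.2 Exceptional Initial States

The null set cannot be removed from Theorem 3, and it can contain almost all states at rest.

**Proposition 5.** *Let $n=2$ and $\gamma\equiv r\ge0$.*

*(i) There are a Lipschitz convex $\Phi$, a point $x_0$ and a time $T$ such that (3) has two solutions from $(x_0,0)$.*

*(ii) If $\Phi(x)=\|x\|$, then $\Lambda(x_0,0)=\infty$ for every $x_0\ne0$, once $T$ exceeds the time needed to reach the origin.*

A random starting point alone therefore does not guarantee Lipschitz stability. An arbitrarily small perturbation of both position and velocity, drawn from a density, guarantees it almost surely.

## 3 Accelerated Algorithms as First-Order Integrators

Let $t_k=t_0+k\epsilon$. For any sequence write $\hat x_k=x_k+\beta_k(x_k-x_{k-1})$, where

$$\beta_k=1-\epsilon\gamma(t_k)+O(\epsilon^2).\tag{6}$$

Examples are the heavy ball choice $\beta_k=1-r\epsilon$ and Nesterov's choice $\beta_k=t_k/(t_k+r\epsilon)$. Given $\zeta=(x_0,v_0)$, set $x_{-1}=x_0-\epsilon v_0$.

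The two accelerated variants of relaxed ADMM in [1], with penalty $\rho=\epsilon^{-2}$, are

$$\begin{aligned}
x_{k+1}&=\arg\min_x\big\{f(x)+\tfrac\rho2\|\boldsymbol Ax-\hat z_k+\hat u_k\|^2\big\},\\
z_{k+1}&=\arg\min_z\big\{g(z)+\tfrac\rho2\|\alpha\boldsymbol Ax_{k+1}+(1-\alpha)\hat z_k-z+\hat u_k\|^2\big\},\\
u_{k+1}&=\hat u_k+\alpha\boldsymbol Ax_{k+1}+(1-\alpha)\hat z_k-z_{k+1}.
\end{aligned}\tag{7}$$

We start them from $z_k=\boldsymbol Ax_k$ and $u_k=0$ for $k=-1,0$. The accelerated proximal gradient method [5], in which we allow $f$ to be nonsmooth, is

$$x_{k+1}=\operatorname{prox}_{\epsilon^2g\circ\boldsymbol A}(\hat x_k-\epsilon^2a_k),\qquad a_k\in\partial f(\hat x_k).\tag{8}$$

The dissipative symplectic Euler method of [1], started from $p_0=v_0$, is

$$p_{k+1}=\beta_kp_k-\epsilon\xi_k,\qquad x_{k+1}=x_k+\epsilon p_{k+1},\qquad\xi_k\in\partial\Phi(x_k).\tag{9}$$

The following result is proved in Appendix B.

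**Theorem 6.** *Let Assumption 1 hold, and let $x_k$ be generated by (7), (8) or (9) with any choice of subgradients. For (7), suppose that $\alpha<4/3$ or $m=n$. There are $C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $\zeta\in\Omega_R$ with $\Lambda(\zeta)<\infty$,*

$$\max_{t_k\in J}\Big\|\Big(x_k,\frac{x_k-x_{k-1}}{\epsilon}\Big)-\Psi_{t_k}(\zeta)\Big\|\le C\Lambda(\zeta)\,\epsilon.\tag{10}$$

*For (7) we also have $\|z_k-\boldsymbol Ax_k\|\le C\epsilon^2$. The constants depend only on $G,R,T,\gamma,\alpha$ and the constant in (6).*

- Suppose that $\zeta$ is drawn from a density on $\Omega_R$ bounded by $D$. By (5), with probability at least $1-\theta$ the error is at most $C\exp(C\sqrt{D/\theta})\,\epsilon$, where $C$ now also depends on $n$. This holds simultaneously for the three methods and all small stepsizes.
- For generic initial states, this proves the continuous limits proposed in [1], with error $O(\rho^{-1/2})$.
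- The number $4/3$ cannot be increased. If $\alpha>4/3$ and $m>n$, then $z_k$ can grow exponentially in $k$ for every small $\epsilon$; see Appendix B.

## 4 Nonsmooth Hamiltonian Structure

Let $\eta(t)=\int_{t_0}^t\gamma$, and let $\boldsymbol J$ be the standard symplectic matrix of size $2n$. For smooth $\Phi$, the flow multiplies the symplectic form by $e^{-\eta(t)}$. This remains true without smoothness. The proofs for this section are in Appendix C.

**Theorem 7.** *Under Assumption 1, for every $t\in J$ the map $\Psi_t$ is differentiable at almost every $\zeta$, whichever solutions are used to define it on the exceptional set. Moreover, almost everywhere,*

$$D\Psi_t(\zeta)^T\boldsymbol J\,D\Psi_t(\zeta)=e^{-\eta(t)}\boldsymbol J.$$

The usual benefit of preserving this structure is lost, however. Take $\gamma=0$, $\beta_k=1$ and $t_0=0$ in (9), and let $H_k=\Phi(x_k)+\frac12\|p_k\|^2$. For analytic $\Phi$ and bounded iterates, $H_k$ stays within $O(\epsilon)$ of $H_0$ for exponentially long times [7]. One kink reduces the lifetime of the energy to order $1/\epsilon$.

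**Theorem 8.** *Consider the undamped method (9).*

*(i) For every finite convex $\Phi$, we have $|H_k-H_0|\le C\epsilon(1+t_k)$ as long as $(x_k,p_k)$ stays in a fixed bounded set.*

*(ii) Let $n=1$ and $\Phi(x)=|x|+x^2/2$. There are $c,C>0$ such that, for every small $\epsilon$, all initial states in a set $S_\epsilon\subset\Omega_1$ with $|S_\epsilon|\ge c$ satisfy*

$$H_k-H_0\ge\tfrac13\epsilon t_k-C\epsilon\qquad\text{for }0\le t_k\le c/\epsilon.$$

The same holds for the leapfrog method. Its momentum is $p_k-\epsilon\xi_k/2$, and this substitution preserves area and changes $H$ by $O(\epsilon)$.

Exact solutions conserve $H$. For a sufficiently large fixed $T$, the error in (10) is therefore at least a constant times $\epsilon$ on $S_\epsilon$. Along any sequence $\epsilon\to0$, the states that lie in infinitely many of the sets $S_\epsilon$ have measure at least $c$. Hence $O(\epsilon)$ cannot be replaced by $o(\epsilon)$ almost everywhere, even for leapfrog.

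## 5 Conclusion

For generic initial states, the inclusion (2) is a well-posed model of accelerated methods on every finite convex objective. The algorithms follow it to first order, as they do on smooth problems. Its flow is conformally symplectic, but symplectic discretization no longer gives long-time energy conservation.

The results have three limits. The constant in (5) depends on the dimension, and we have not tried to optimize it. Objectives that take the value $+\infty$ require an impact law and are not covered. Finally, Proposition 5 rules out Lipschitz stability for almost every start at rest, but we do not know whether uniqueness alone holds for almost every such start.

## A Stability

### A.1 Curvature Along a Trajectory

For $h>0$ define

$$q(x,h)=\frac1{h^2}\Big(\operatorname*{avg}_{B(x,3h)}\Phi-\Phi(x)\Big),$$

where the average is over the Euclidean ball.

**Lemma 9.** *The following hold.*

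*(i) $0\le q(x,h)\le3G/h$.*

*(ii) If $\xi\in\partial\Phi(x)$ and $\xi'\in F_h(x)$, then $\|\xi'-\xi\|\le6^nh\,q(x,h)$.*

*(iii) If $\Phi$ is smooth, then $q(x,h)\le\frac92\operatorname{avg}_{B(x,3h)}\Delta\Phi$.*

*Proof.* Part (i) follows from Jensen's inequality and the Lipschitz bound.

For (ii) it suffices to treat $\xi'\in\partial\Phi(x')$ with $\|x'-x\|\le h$ and $\xi'\neq\xi$. The function $D(y)=\Phi(y)-\Phi(x)-\langle\xi,y-x\rangle$ is nonnegative, and its average over $B(x,3h)$ is $h^2q(x,h)$. Also

$$D(y)\ge D(x')+\langle\xi'-\xi,y-x'\rangle\ge\langle\xi'-\xi,y-x'\rangle.$$

Let $e$ be the unit vector along $\xi'-\xi$. Then $D\ge h\|\xi'-\xi\|$ on $B(x'+\frac32he,\frac12h)$. This ball lies in $B(x,3h)$ and occupies a fraction $6^{-n}$ of it, which gives (ii).

For (iii), use $\Phi(y)-\Phi(x)\le\langle\nabla\Phi(y),y-x\rangle$ and integrate by parts:

$$\int_{B(x,3h)}\langle\nabla\Phi(y),y-x\rangle\,dy=\int_{B(x,3h)}\frac{9h^2-\|y-x\|^2}{2}\,\Delta\Phi(y)\,dy.$$

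The claim follows because $\Delta\Phi\ge0$. □

Call a closed interval $I\subset J$ of length $\tau$ *short* if $\tau\le1$ and $\Gamma\tau\le1/2$. For a short interval and a solution $X$, put

$$\|(x,v)\|_\tau=\max(\|x\|,\tau\|v\|),\qquad Q_I(X,h)=12\cdot6^n\,\tau\int_Iq(X(t),h)\,dt.$$

We say that $I$ is *bad* for $X$ if $Q_I(X,h)>1$ for some $h>0$, and *good* otherwise.

**Lemma 10.** *Let $I$ be short and $Q_I(X,h)\le1$. Let $Y$ satisfy (4) on $I$ with $\delta\le h/2$, and put $E=Y-X$. If $\|(E,\dot E)(s)\|_\tau\le h/12$ for some $s\in I$, then $\|(E,\dot E)\|_\tau\le h/2$ on all of $I$.*

*Proof.* Let $I'\subset I$ be the largest interval containing $s$ on which $\|E\|\le h/2$. On $I'$ we have $F_\delta(Y)\subset F_h(X)$. Lemma 9(ii) then gives

$$\tau\int_{I'}\|\ddot E+\gamma\dot E\|\,dt\le6^nh\,\tau\int_Iq(X(t),h)\,dt\le h/12.$$

Since $e^{\Gamma\tau}\le2$, integration from $s$ in either direction yields $\tau\|\dot E\|\le2(h/12+h/12)=h/3$ on $I'$. Hence $\|E\|\le h/12+h/3<h/2$ on $I'$. By continuity, $I'=I$. □

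The dyadic subintervals of $J$ of generation $j$ have length $T2^{-j}$. Let $j_0$ be the first generation whose intervals are short. For $j\ge j_0$, let $N_j(X)$ be the number of bad dyadic intervals of generation at least $j$.

**Lemma 11.** *If a solution $X$ from $\zeta$ has $N_j(X)\le2^j$, then $\log\Lambda(\zeta)\le C2^j$, where $C$ depends only on $T$.*

*Proof.* Start from the partition of generation $j$, and bisect bad intervals until none remains. This takes at most $N=N_j(X)$ bisections. It produces at most $2^j+N$ consecutive good intervals $I_l$, with lengths $\tau_l$ and generations $g_l\le j+N$. Each bisection increases $\sum_l|g_{l+1}-g_l|$ by at most $2$, so this sum is at most $2N$.

Let $Y$ be a $\delta$-solution from $\zeta$ with $\delta>0$, let $E=Y-X$, and set

$$M_l=\max\Big(\delta,\ \max_{I_l}\|(E,\dot E)\|_{\tau_l}\Big).$$

Apply Lemma 10 at the left endpoint $s$ of $I_l$, with $h=12\max(\delta,\|(E,\dot E)(s)\|_{\tau_l})$. This gives

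$$M_1\le6\delta,\qquad M_{l+1}\le6\cdot2^{|g_{l+1}-g_l|}M_l.$$

Therefore $M_l\le6^{2^j+N}4^N\delta$. Since $\|\cdot\|\le\tau_l^{-1}\|\cdot\|_{\tau_l}$, we obtain $\Lambda(\zeta)\le6^{2^j+N}4^N2^{j+N}/T$. The claim follows from $N\le 2^j$. □

### A.2 Bad Intervals Are Rare

The next lemma is the main step. At the largest radius at which an interval is bad, Lemma 10 still applies at all larger radii. The curvature in the tube can then be traced back to a single ball of states.

**Lemma 12.** *Let $\Phi$ also be smooth, and let $I$ be short. The set of $\zeta\in\Omega_R$ for whose solution $I$ is bad has measure at most $C\tau^2$, where $C=C(n,G,R,T,\Gamma)$.*

*Proof.* Write $I=[a,a+\tau]$, and let $\Psi_{s,t}$ be the flow from time $s$ to time $t\ge s$. By Liouville's formula, its Jacobian determinant is $\exp(-n\int_s^t\gamma)\in[e^{-n\Gamma T},1]$.

Solutions from $\Omega_R$ remain in $\Omega_{R_1}$ for some $R_1=R_1(G,R,T)$. Set $R_2=R_1+108\cdot6^nG$, and define the nonnegative functions

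$$U(x,v)=\Delta\Phi(x)\,\mathbf 1_{\Omega_{R_2}}(x,v),\qquad W(\zeta')=\int_IU(\Psi_{a,t}\zeta')\,dt.$$

By the divergence theorem, $\int_{B(0,R_2)}\Delta\Phi$ is at most $G$ times the area of the sphere of radius $R_2$. Hence $\int U\le C$, and

$$\int_{\mathbb R^{2n}}W\le C\tau.\tag{11}$$

Suppose that $I$ is bad for a solution $X$ from $\Omega_R$, and put $Z=(X,\dot X)$. Let $h_*=\sup\{h:Q_I(X,h)>1\}$. Lemma 9(i) gives $h_*\le36\cdot6^nG\tau^2$. Choose $h\in(h_*/2,h_*]$ with $Q_I(X,h)>1$. Then $Q_I(X,36h)\le1$.

Consider the balls

$$\mathcal B_t=\{\zeta':\|\zeta'-Z(t)\|_\tau\le3h\},\qquad\mathcal B=\{\zeta':\|\zeta'-Z(a)\|_\tau\le18h\}.$$

The bound on $h_*$ gives $\mathcal B_t\subset\Omega_{R_2}$. Apply Lemma 10 with radius $36h$ and $\delta=0$. It shows that a solution lying in $\mathcal B_t$ at some time $t\in I$ lies in $\mathcal B$ at time $a$. Thus $\mathcal B_t\subset\Psi_{a,t}(\mathcal B)$.

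The Jacobian is at most one, and $|\mathcal B_t|=6^{-2n}|\mathcal B|$. Using Lemma 9(iii) and then $Q_I(X,h)>1$, we get

$$\int_{\mathcal B}W\ge\int_I\int_{\mathcal B_t}U\,d\zeta'\,dt\ge\frac29\,6^{-2n}|\mathcal B|\int_Iq(X(t),h)\,dt>\frac{|\mathcal B|}{54\cdot6^{3n}\,\tau}.$$

So the centred maximal function of $W$ for the norm $\|\cdot\|_\tau$ exceeds $(54\cdot6^{3n}\tau)^{-1}$ at $Z(a)$.

For any norm on $\mathbb R^{2n}$, the Hardy–Littlewood inequality bounds the measure of the set where the maximal function exceeds $\lambda$ by $3^{2n}\lambda^{-1}\int W$. By (11), all such points $Z(a)$ lie in a set of measure at most $C\tau^2$. Pulling this set back to time $t_0$ multiplies its measure by at most $e^{n\Gamma T}$. □

### A.3 Proof of Theorem 3

**Lemma 13.** *If $Y_i$ are $\delta_i$-solutions from $\zeta$ and $\delta_i\to0$, then a subsequence converges in $C^1(J)$ to a solution from $\zeta$.*

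*Proof.* The forces $\xi_i=-\ddot Y_i-\gamma\dot Y_i$ are bounded by $G$. Along a subsequence, $Y_i\to X$ in $C^1$ and $\xi_i\to\xi=-\ddot X-\gamma\dot X$ weakly in $L^2$. By (4),

$$\Phi(y)\ge\Phi(Y_i)+\langle\xi_i,y-Y_i\rangle-2G\delta_i\qquad\text{for all }y.$$

For each rational $y$, this inequality passes to the limit almost everywhere. Hence $\xi\in\partial\Phi(X)$ almost everywhere. □

Let $\Phi^i$ be the mollification of $\Phi$ at radius $1/i$. It is smooth, convex and $G$-Lipschitz, and $\nabla\Phi^i(x)\in F_{1/i}(x)$. Its trajectory $X^i$ from $\zeta$ is thus a $1/i$-solution for $\Phi$. In particular, solutions exist from every state.

Let $N^i_j(\zeta)$ be the count $N_j(X^i)$, computed with $\Phi^i$. It is measurable, because badness of an interval is an open condition on $\zeta$. Lemma 12 gives

$$\int_{\Omega_R}N_j^i\,d\zeta\le\sum_{l\ge j}2^l\,C(T2^{-l})^2\le C2^{-j}.$$

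By Fatou's lemma and Markov's inequality, $\liminf_iN^i_j(\zeta)\le2^j$ outside a subset of $\Omega_R$ of measure $C4^{-j}$.

Fix $\zeta$ outside this subset. Pass to a subsequence along which $N_j^i(\zeta)\le2^j$ and $X^i$ converges to a solution $X$. For fixed $I$ and $h$, the quantity $Q_I$ converges, since $\Phi^i\to\Phi$ and $X^i\to X$ uniformly. Every interval that is bad for $X$ is therefore bad for $X^i$ when $i$ is large. It follows that $N_j(X)\le2^j$, and Lemma 11 gives $\log\Lambda(\zeta)\le C2^j$.

This holds for every $j\ge j_0$, which proves (5) for large $\lambda$. For the remaining $\lambda$, increase $C$ and use $|\Omega_R|<\infty$. □

### A.4 Proof of Proposition 5

*Part (i).* We use oscillations that accumulate at one instant, as in the examples with impacts [8, 9]. After rescaling time we may assume $r<2$. Write $x=(s,y)$. The potential will be

$$\Phi(s,y)=\tfrac12(s^2+y^2)+a(s)|y|,$$

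with $a\ge0$ and $a(s)=0$ for $s\le0$. One solution from rest at $(-1,0)$ has $y\equiv0$ and $\ddot s+r\dot s+s=0$. It reaches the origin with a speed $c>0$. Shift time so that this happens at $t=0$.

Choose a smooth nonzero bump $\chi\ge0$, supported in $(1,2)$, with barycentre $33/17$. Solve $u''=-\chi$ on $[1,2]$ with $u(1)=u(2)=0$. Then $u>0$ on $(1,2)$ and $u'(2)=-16u'(1)$. Extend both functions to $(0,2]$ by

$$u(\theta)=-u(2\theta)/32,\qquad\chi(\theta)=\chi(2\theta)/8,$$

and by zero for $\theta\le0$. Then $u\in C^{1,1}$, $\chi\in C^2$ and $u''=-\chi\operatorname{sign}u$.

Let $\varphi$ solve $\ddot\varphi+r\dot\varphi+\varphi=0$ with $\varphi(0)=1$, and let $\theta(t)=\int_0^te^{-rt'}\varphi(t')^{-2}dt'$. Near $t=0$, the function $y(t)=\varphi(t)u(\theta(t))$ satisfies

$$\ddot y+r\dot y+y=-b\operatorname{sign}y,\qquad b=\varphi\,\dot\theta^2\,\chi(\theta)\in C^2.$$

Now solve $\ddot s+r\dot s+s=-\dot b\,|y|/\dot s$ near $t=0$, with $s(0)=0$ and $\dot s(0)=c$. The solution is $C^2$ and increasing. Hence $a(s(t))=b(t)$ defines a nonnegative $C^2$ function that vanishes for $s\le0$. By construction, $(s(t),y(t))$ is a second solution.

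It remains to check convexity. The function $\Phi$ is the maximum of the two functions $\frac12(s^2+y^2)\pm a(s)y$. For small $\kappa$, their Hessians are close to the identity on $(-2,\kappa)\times(-\kappa,\kappa)$. So $\Phi$ is convex and Lipschitz on this box, and it has a Lipschitz convex extension to $\mathbb R^2$.

*Part (ii).* We may take $x_0=(s_0,0)$ with $s_0>0$. The solution reaches the origin at a time $t_*$ with velocity $(-c,0)$, where $c>0$. Suppose that $\Lambda=\Lambda(x_0,0)$ is finite. By uniqueness and symmetry, the solution stays on the first axis.

Let $Y=(Y_1,Y_2)$ be a solution from $(x_0,(0,\delta))$. Then $|Y_2|,|\dot Y_2|\le\Lambda\delta$ and $\|Y\|\le C|t-t_*|+\Lambda\delta$. The force is central, so

$$Y_1\dot Y_2-Y_2\dot Y_1=s_0\delta\,e^{-r(t-t_0)}.$$

On a small fixed interval around $t_*$, and for small $\delta$, we have $\dot Y_1\in[-2c,-c/2]$, and $|Y_1\dot Y_2|$ is at most half of the right side. Hence $Y_2\ge c'\delta$ on this interval for some $c'>0$. It follows that

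$$\ddot Y_2+r\dot Y_2=-\frac{Y_2}{\|Y\|}\le-\frac{c'\delta}{C|t-t_*|+\Lambda\delta}.$$

Over this interval, the left side integrates to $O(\delta)$. The right side integrates to at most $-c''\delta\log(1/\delta)$ with $c''>0$. This is a contradiction for small $\delta$. □

## B Continuous Limit

In this appendix, $O(\cdot)$ is uniform over $t_k\in J$ and has the dependence stated in Theorem 6.

**Lemma 14.** *Let $y_k=x_k$ for $k=-1,0$, and suppose that*

$$y_{k+1}=\hat y_k-\epsilon^2(\xi_k+e_k),\qquad\xi_k\in F_{O(\epsilon)}(y_k),\qquad S_k\equiv\sum_{j<k}e_j=O(1).$$

*Then (10) holds with $y_k$ in place of $x_k$.*

*Proof.* Put $p_k=(y_k-y_{k-1})/\epsilon$. Let $Y$ start from $\zeta$ and solve $\ddot Y+\gamma\dot Y=-\xi_k$ on $[t_k,t_{k+1})$. Its first two derivatives are bounded, so (6) gives

$$\dot Y(t_{k+1})=\beta_k\dot Y(t_k)-\epsilon\xi_k+O(\epsilon^2).$$

The difference $d_k=p_k+\epsilon S_k-\dot Y(t_k)$ therefore satisfies $d_0=0$ and

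$$d_{k+1}=\beta_kd_k+(1-\beta_k)\epsilon S_k+O(\epsilon^2)=\beta_kd_k+O(\epsilon^2).$$

Thus $d_k=O(\epsilon)$ and $p_k=\dot Y(t_k)+O(\epsilon)$. Summing gives $y_k=Y(t_k)+O(\epsilon)$. Hence $Y$ is an $O(\epsilon)$-solution from $\zeta$, and Definition 2 gives the claim. □

Call $\xi$ a $\sigma$-subgradient at $x$ if $\Phi(y)\ge\Phi(x)+\langle\xi,y-x\rangle-\sigma$ for all $y$. By the Brøndsted–Rockafellar theorem [24], such a vector is within $\sqrt\sigma$ of a subgradient at a point within $\sqrt\sigma$ of $x$. Conversely, a subgradient of a $G$-Lipschitz convex function at $x'$ is a $2G\|x-x'\|$-subgradient at $x$.

*Proof of Theorem 6.* For (9), Lemma 14 applies with $e_k=0$.

For (8), we have $x_{k+1}=\hat x_k-\epsilon^2(a_k+b_k)$ with $b_k\in\partial(g\circ\boldsymbol A)(x_{k+1})$. So $x_{k+1}-\hat x_k=O(\epsilon^2)$, and consequently $x_{k+1}-x_k=O(\epsilon)$. The vector $a_k+b_k$ is an $O(\epsilon^2)$-subgradient of $\Phi$ at $x_{k+1}$. Lemma 14 thus applies with $e_k=O(\epsilon)$.

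For (7), the optimality conditions are

$$\epsilon^2a_{k+1}+\boldsymbol A^T(\boldsymbol Ax_{k+1}-\hat z_k+\hat u_k)=0,\qquad u_{k+1}=\epsilon^2b_{k+1},\tag{12}$$

with $a_{k+1}\in\partial f(x_{k+1})$ and $b_{k+1}\in\partial g(z_{k+1})$. Set $b_{-1}=b_0=0$, $w_k=z_k+u_k$ and $y_k=\alpha^{-1}\boldsymbol A^Tw_k$. The last update in (7) reads

$$w_{k+1}-\hat w_k=\alpha(\boldsymbol Ax_{k+1}-\hat z_k).\tag{13}$$

Multiplying by $\alpha^{-1}\boldsymbol A^T$ and using (12), we find

$$y_{k+1}=\hat y_k-\epsilon^2(a_{k+1}+\boldsymbol A^T\hat b_k).\tag{14}$$

Since $\boldsymbol A^T\boldsymbol A=\alpha\boldsymbol I$, equations (12) and (14) also give $x_{k+1}=\hat y_k+O(\epsilon^2)=y_{k+1}+O(\epsilon^2)$.

Let $\perp$ denote the component orthogonal to the range of $\boldsymbol A$, so that $w_k=\boldsymbol Ay_k+w_k^\perp$. This component vanishes if $m=n$. Otherwise, (13) gives

$$w^\perp_{k+1}=(1-\alpha)\hat w_k^\perp+O(\epsilon^2),\qquad w_{-1}^\perp=w_0^\perp=0.$$

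For $\beta_k=1$ the characteristic polynomial is $\mu^2-(1-\alpha)(2\mu-1)$. Its roots lie in the open unit disc when $0<\alpha<4/3$. The companion matrix is then a strict contraction in some norm, and it remains one for $\beta_k=1+O(\epsilon)$. Hence $w_k^\perp=O(\epsilon^2)$ and $z_k=\boldsymbol Ay_k+O(\epsilon^2)$.

It follows that, for $k\ge1$, the vector $a_k+\boldsymbol A^Tb_k$ is an $O(\epsilon^2)$-subgradient of $\Phi$ at $y_k$. It is therefore within $O(\epsilon)$ of some $\xi_k\in F_{O(\epsilon)}(y_k)$. Take any $\xi_0\in\partial\Phi(y_0)$. Then (14) has the form required in Lemma 14, with $e_0=O(1)$ and

$$e_k=(a_{k+1}-a_k)+\boldsymbol A^T(b_k-b_{k-1})+O(\epsilon)\qquad(k\ge1).$$

The two differences telescope, so $S_k=O(1)$. Lemma 14 and $x_k=y_k+O(\epsilon^2)$ complete the proof. □

*The case $\alpha>4/3$.* Take $f=0$ and $g(z)=\langle b,z\rangle$, with $b\ne0$ and $\boldsymbol A^Tb=0$, and let $\beta_k=\beta=1-r\epsilon$. Then

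$$z_1^\perp=-\epsilon^2b,\qquad z_2^\perp=\big((1-\alpha)(1+\beta)-\beta\big)z_1^\perp,\qquad z_{k+1}^\perp=(1-\alpha)\hat z_k^\perp\quad(k\ge2).$$

For small $\epsilon$, this recursion has one positive root and one root below $-1$. The second mode is present because $z_2^\perp$ is a negative multiple of $z_1^\perp$. So $z_k$ grows exponentially.

## C Symplectic Structure and Energy Drift

### C.1 Proof of Theorem 7

We use two classical results.

- *Stepanov's theorem* [25, 3.1.9]. A function $u$ is differentiable at almost every point $\zeta$ at which $\limsup_{\zeta'\to\zeta}|u(\zeta')-u(\zeta)|/\|\zeta'-\zeta\|<\infty$.
- *The Eliashberg–Gromov theorem* [23, Section 2.2]. If symplectic embeddings of a ball into $\mathbb R^{2n}$ converge uniformly to a map that is differentiable at the centre, then the derivative there is symplectic.

Let $\mathcal S(\zeta)$ be the set of states at time $t$ of all solutions from $\zeta$. For each coordinate, let $u^+(\zeta)$ and $u^-(\zeta)$ be its supremum and infimum over $\mathcal S(\zeta)$.

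A solution from $\zeta'$ is a $\|\zeta'-\zeta\|$-solution from $\zeta$. Hence, wherever $\Lambda<\infty$, the functions $u^+$ and $u^-$ agree and satisfy Stepanov's condition. At almost every such point both are differentiable. Their derivatives agree, because $u^+-u^-$ has a minimum there. So for almost every $\zeta$ there is a matrix $\boldsymbol D$ with

$$\sup_{\zeta'\in\mathcal S(\zeta+w)}\|\zeta'-\Psi_t(\zeta)-\boldsymbol Dw\|=o(\|w\|).\tag{15}$$

This is the claimed differentiability.

Let $\Psi_t^i$ be the flow of $\Phi^i$, which multiplies the symplectic form by $e^{-\eta(t)}$. Fix $\sigma>0$. By Lemma 13 and compactness, there is an index $i(\sigma)$ with the following property. For each $\|w\|\le1$, the point $\Psi_t^{i(\sigma)}(\zeta+\sigma w)$ is within $\sigma^2$ of $\mathcal S(\zeta'')$ for some $\zeta''$ within $\sigma^2$ of $\zeta+\sigma w$.

By (15), the symplectic embeddings

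$$w\mapsto e^{\eta(t)/2}\sigma^{-1}\big(\Psi_t^{i(\sigma)}(\zeta+\sigma w)-\Psi_t(\zeta)\big)$$

converge uniformly on the unit ball to $w\mapsto e^{\eta(t)/2}\boldsymbol Dw$ as $\sigma\to0$. This linear map is therefore symplectic. □

### C.2 Proof of Theorem 8

*Part (i).* Let $G$ bound the subgradients on the bounded set. Convexity and (9) give

$$\Phi(x_{k+1})-\Phi(x_k)\ge\epsilon\langle\xi_k,p_{k+1}\rangle=\tfrac12\|p_k\|^2-\tfrac12\|p_{k+1}\|^2-\tfrac12\epsilon^2\|\xi_k\|^2,$$

$$\Phi(x_k)-\Phi(x_{k-1})\le\epsilon\langle\xi_k,p_k\rangle=\tfrac12\|p_k\|^2-\tfrac12\|p_{k+1}\|^2+\tfrac12\epsilon^2\|\xi_k\|^2.$$

By the first line, $H_k$ decreases by at most $\epsilon^2G^2/2$ per step. By the second, $\Phi(x_k)+\frac12\|p_{k+1}\|^2=H_k+O(\epsilon)$ increases by at most the same amount. Summing over the steps proves (i).

*Part (ii).* Here the method is a piecewise rotation, as in [27]. We construct orbits in which each half-oscillation lasts one step longer than the previous one. They are analogous to the accelerator modes of the standard map [26].

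*Prescribed signs.* Define $\omega$ by $\epsilon=2\sin(\omega/2)$. With $\sigma_k=\operatorname{sign}x_k$, the method reads

$$x_{k+1}-2x_k+x_{k-1}=-\epsilon^2(x_k+\sigma_k).\tag{16}$$

We first prescribe the $\sigma_k$, and later check that they are the signs of the resulting solution. Let them alternate on consecutive blocks of lengths $\ell_0,\ell_0+1,\dots$, starting with $+1$. Put $\phi_\ell=\omega\ell/2$.

Suppose that the block of length $\ell$ has sign $\sigma$ and midpoint $k_\ell$. On this block and at its two neighbouring indices, (16) gives

$$\sigma x_k+1=\operatorname{Re}\big(c_\ell e^{i\omega(k-k_\ell)}\big)\tag{17}$$

for some $c_\ell\in\mathbb C$. Consecutive representations share two indices. Adding them at these indices yields

$$c_\ell e^{i\phi_\ell}+c_{\ell+1}e^{-i\phi_{\ell+1}}=2\sec(\omega/2).\tag{18}$$

*An approximate orbit.* For $\phi_\ell\in[\pi/6,\pi/5]$ set

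$$c^*_\ell=\sec\phi_\ell+\tfrac{i\omega}4\sec^3\phi_\ell.$$

With these values, the left side of (18) equals

$$2-i(\tan\phi_{\ell+1}-\tan\phi_\ell)+\tfrac{i\omega}2\sec^2\phi_\ell+O(\omega^2)=2+O(\omega^2).$$

Hence $|c_{\ell+1}-c^*_{\ell+1}|\le|c_\ell-c_\ell^*|+C\omega^2$.

Fix a small constant $\kappa>0$. Suppose that $\phi_{\ell_0}\in[\pi/6,\pi/6+\kappa]$ and $|c_{\ell_0}-c_{\ell_0}^*|<\omega/40$. There are at most $4\kappa/\omega$ further blocks with $\phi_\ell\le\pi/6+2\kappa$. If $4\kappa C\le1/40$, all of them satisfy $|c_\ell-c^*_\ell|\le\omega/20$.

*The signs are correct.* Within a block, the angle $\theta=\omega(k-k_\ell)$ satisfies $|\theta|\le\phi_\ell-\omega/2$. Therefore

$$\operatorname{Re}(c_\ell^*e^{i\theta})-1\ge\tfrac\omega2\tan\phi_\ell\,\big(1-\tfrac12\sec^2\phi_\ell\big)+O(\omega^2).$$

At $\phi_\ell=\pi/6$ the coefficient of $\omega$ is $1/(6\sqrt3)>1/20$. For small $\kappa$ and $\epsilon$, (17) thus gives $\sigma x_k>0$ on all these blocks. So the sequence is an orbit of (9).

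*Energy growth.* By (17), $\sigma p_k=-\operatorname{Im}(c_\ell e^{i\theta})+O(\epsilon)$. Within a block we therefore have

$$H_k=\tfrac12(|c_\ell|^2-1)+O(\epsilon)=\tfrac12\tan^2\phi_\ell+O(\epsilon).$$

From one block to the next, $\frac12\tan^2\phi_\ell$ grows by at least $\frac\omega2\tan\phi_\ell\sec^2\phi_\ell$. The block lasts a time $\epsilon\ell=2\phi_\ell+O(\epsilon^2)$, which lies between $1$ and $2$.

At $\phi=\pi/6$, the ratio $\tan\phi\sec^2\phi/(4\phi)$ equals $2/(\pi\sqrt3)>1/3$. Hence the energy gained over a time $t$ is at least $\epsilon t/3-C\epsilon$. From any index in the first block, at least $2\kappa/\omega-1$ complete blocks follow. The bound therefore holds for $t\le\kappa/\epsilon$.

*Measure of the initial states.* Let $S_\epsilon$ consist of the states $(x_k,p_k)$ obtained from every admissible $\ell_0$, every index $k$ in the first block and every admissible $c_{\ell_0}$. These states lie in $\Omega_1$.

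Each state is the image of $c_{\ell_0}e^{i\theta}$ under one fixed affine map, whose Jacobian has modulus $\cos(\omega/2)$. The numbers $c_{\ell_0}e^{i\theta}$ fill discs of radius $\omega/40$ centred at the points $c_{\ell_0}^*e^{i\theta}$.

These discs are disjoint. Centres with the same $\ell_0$ are at least $\epsilon$ apart, and centres with different $\ell_0$ differ in modulus by at least $\omega/4$. There are at least $(2\kappa/\omega-1)\,\pi/(3\omega)$ discs. Hence $|S_\epsilon|$ is bounded below independently of $\epsilon$. □
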